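# A short proof of the convergence of trust-region and regularization methods with unbounded model Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract** Grapiglia, Yuan and Yuan (Math Program 152:491–520, 2015) analysed Toint's nonlinear stepsize control algorithm with a cap on the growth factor of the stepsize parameter. For objectives bounded below, they showed that the criticality measure tends to zero along a subsequence if $\sum_k 1/M_k=+\infty$, where $M_k$ is one plus the largest norm of the first $k$ model Hessians. Their proof rests on a counting lemma of Powell. We give a self-contained proof, under slightly weaker hypotheses, in which the counting is replaced by a potential that decreases at every iteration. The same inequality yields their complexity orders for bounded Hessians, as well as bounds for Hessians of at most linear growth. A stationary limit point exists when the iterates are bounded, and an example shows that the mere existence of a limit point is not enough.

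**Keywords** Global convergence · Worst-case complexity · Trust-region methods · Regularization methods · Potential function

**Mathematics Subject Classification** 90C30 · 65K05 · 90C60

## 1 Introduction

We study iterative methods for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

in which $f$ is continuously differentiable and has a finite lower bound $f_{low}$. Toint [13] introduced nonlinear stepsize control as a common framework for trust-region methods [4,7] and regularization methods such as ARC [2], and proved convergence for bounded model Hessians. Grapiglia, Yuan and Yuan [8] extended the theory to Hessians that may be unbounded, as Powell [11] had done for classical trust regions.

Iteration $k$ uses a point $x_k$, a stepsize parameter $\delta_k>0$, a model $m_k$, a symmetric matrix $H_k$ and a step $s_k$. We write $f_k=f(x_k)$ and

$$M_k=1+\max_{1\le l\le k}\|H_l\|,\qquad d_k=m_k(x_k)-m_k(x_k+s_k). \tag{2}$$

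The following conditions are numbered as in [8].

**A1** The function $\omega:\mathbb R^n\to[0,\infty)$ is continuous and bounded, and its zeros are stationary points of $f$.

**A2** The functions $\phi,\psi,\chi$ are defined, continuous and non-negative where $\omega>0$, and their zeros in that set are stationary points of $f$. A subscript $k$ on $\omega,\phi,\psi,\chi$ means evaluation at $x_k$.

**A3** For a constant $\kappa_\chi>0$, we have $\chi_k\le\kappa_\chi$ for all $k$.

**A4** The radius is $\Delta_k=\delta_k^\alpha\chi_k^\beta$, with fixed $\alpha\in(0,1]$ and $\beta\in[0,1]$.

**A5** For a constant $\kappa_c\in(0,1)$,

$$d_k\ge\kappa_c\psi_k\min\left\{\frac{\phi_k}{1+\|H_k\|},\Delta_k\right\}.$$

**A6** For constants $\kappa_s\ge1$ and $\kappa_\delta>0$, the inequality $\delta_kM_k^{1/\alpha}\le\kappa_\delta\chi_k$ implies $\|s_k\|\le\kappa_s\Delta_k$.

**A7** We have $m_k(x_k)=f_k$ and, for a constant $\kappa_m>0$,

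$$f(x_k+s_k)-m_k(x_k+s_k)\le\kappa_mM_k\|s_k\|^2.$$

**Algorithm 1. (Nonlinear stepsize control)**

**Step 0** Choose $x_1$, $H_1$, $\delta_1>0$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_1<\gamma_2<\gamma_3\le1<\gamma_4$. Set $k=1$.

**Step 1** Find a model and a step that satisfy A5–A7.

**Step 2** Let $\rho_k=(f_k-f(x_k+s_k))/d_k$. If $\rho_k\ge\eta_1$, call the iteration *successful* and set $x_{k+1}=x_k+s_k$. Otherwise set $x_{k+1}=x_k$. Take

$$\delta_{k+1}\in\begin{cases}[\gamma_1\delta_k,\gamma_2\delta_k],&\rho_k<\eta_1,\\ [\gamma_2\delta_k,\gamma_3\delta_k],&\eta_1\le\rho_k<\eta_2,\\ [\delta_k,\gamma_4\delta_k],&\rho_k\ge\eta_2.\end{cases} \tag{3}$$

**Step 3** Choose $H_{k+1}$, increase $k$ by one and return to Step 1.

This setting contains that of [8, Sect. 2], where $\gamma_3<1$ and the factor $M_k\ge1$ is absent from A7. With this factor, A7 holds for the usual quadratic model whenever $\nabla f$ is Lipschitz continuous, however large $H_k$ is.

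Criticality is measured by $F_k=\min\{\omega_k,\phi_k,\psi_k,\chi_k\}$, with $F_k=0$ if $\omega_k=0$. The main theorem of [8], Theorem 1 there, states that $\liminf_k F_k=0$ under the condition

$$\sum_{k=1}^\infty\frac1{M_k}=+\infty. \tag{4}$$

Its proof is by contradiction and has three stages. It bounds $\delta_k^\alpha$ below by a multiple of $1/M_k$, shows that $1/M_k$ is summable over the iterations with $\rho_k\ge\eta_2$, and extends the summability to all iterations. The last stage is the difficult one, and it is quoted from Powell [11] and Yuan [14]. Powell's argument splits the indices according to the proportion of successes so far. It bounds one part by a geometric series, and the other by comparison with a series in which each successful index is repeated a fixed number of times. The recent treatment of Rieussec and Bastin [12, Lemma 3.3] still quotes this lemma. The complexity bounds in [8] are obtained separately, from four further lemmas.

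Our proof replaces the last two stages by the observation that, while $F_k$ stays away from zero, a quantity of the form

$$\text{const}\cdot(f_k-f_{low})+\frac{1+\log(\delta_k^\alpha M_k/\sigma)}{M_k} \tag{5}$$

is non-negative and drops by a fixed multiple of $1/M_{k+1}$ at every iteration. The indices are never split or counted, and no external result is needed.

Several ingredients are known. The lower bound on the stepsize parameter goes back to Powell [11] and appears for this framework in [8,13]. Logarithms of the stepsize parameter are used in the standard count of unsuccessful iterations [3]. Potentials that add a power of the radius to $f$ are common in stochastic optimization [1,5]. What we have not found in earlier work is the weighted logarithm in (5), together with the fact that an increase of $M_k$ cannot increase it.

One point in [8] needs a correction. Theorem 1 there ends by asserting that some limit point of $\{x_k\}$ is stationary, provided that a limit point exists. Read literally, this is false, as Example 1 shows. We prove the limit statement in full, and we prove stationarity for all limit points of a subsequence along which $F_k\to0$.

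Section 2 contains the convergence proof. Section 3 derives complexity bounds from the same inequality, and Sect. 4 treats nonsmooth and multiobjective problems.

## 2 Global convergence analysis

Put $r_k=\delta_k^\alpha$ and define the positive constants

$$a=\alpha\log\frac1{\gamma_2},\qquad b=\alpha\log\frac{\gamma_4}{\gamma_2},\qquad \kappa=\frac{(1-\eta_2)\kappa_c}{\kappa_m\kappa_s^2}.$$

The first lemma is the familiar fact that a small radius gives an accurate model (compare [8, Lemma 6]).

**Lemma 1** *Let A4–A7 hold and let $F_k>0$. If*

$$r_kM_k\le\theta_k:=\min\left\{(\kappa_\delta\chi_k)^\alpha,\ \phi_k\chi_k^{-\beta},\ \kappa\psi_k\chi_k^{-\beta}\right\}, \tag{6}$$

*then $r_{k+1}\ge r_k$.*

*Proof* The three entries of the minimum give, in order, $\|s_k\|\le\kappa_s\Delta_k$ (by A6), $d_k\ge\kappa_c\psi_k\Delta_k$ (by A5), and $M_k\Delta_k\le\kappa\psi_k$. Hence, by A7,

$$1-\rho_k=\frac{f(x_k+s_k)-m_k(x_k+s_k)}{d_k}\le\frac{\kappa_m\kappa_s^2M_k\Delta_k^2}{\kappa_c\psi_k\Delta_k}\le1-\eta_2,$$

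and the last case of (3) applies. □

The second lemma carries the whole argument.

**Lemma 2** *Let A4–A7 hold, and let $1\le i\le j$, $\varepsilon>0$ and $0<\sigma\le r_iM_i$. Suppose that $F_k\ge\varepsilon$ and $\gamma_1^\alpha\theta_k\ge\sigma$ for $k=i,\dots,j$. Then, with $c=\eta_1\kappa_c\varepsilon\min\{\varepsilon,\sigma\varepsilon^\beta\}$,*

$$a\sum_{k=i}^j\frac1{M_{k+1}}\le\frac bc\,(f_i-f_{low})+\frac{r_i}{\sigma}. \tag{7}$$

*Proof* Let $t_k=r_kM_k/\sigma$, so that $t_i\ge1$. For $i\le k\le j$, either (6) holds and $t_{k+1}\ge t_k$, or it fails and $t_{k+1}\ge\gamma_1^\alpha t_k>\gamma_1^\alpha\theta_k/\sigma\ge1$. Thus $t_k\ge1$ for $k=i,\dots,j+1$. In particular $\Delta_k\ge\sigma\varepsilon^\beta/M_k$ for $i\le k\le j$, and A5 gives

$$f_k-f_{k+1}\ge\eta_1d_k\ge\frac c{M_k}\quad\text{if iteration $k$ is successful.} \tag{8}$$

Define $P_k=(1+\log t_k)/M_k>0$. For $i\le k\le j$, let $\lambda=M_{k+1}/M_k\ge1$. Since $\log\lambda\le\lambda-1\le(\lambda-1)(1+\log t_k)$,

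$$P_{k+1}=\frac{1+\log t_k+\log\lambda+\log(r_{k+1}/r_k)}{M_{k+1}}\le P_k+\frac{\log(r_{k+1}/r_k)}{M_{k+1}}. \tag{9}$$

At an unsuccessful iteration, $\log(r_{k+1}/r_k)\le-a$ and $f_{k+1}=f_k$. At a successful one, $\log(r_{k+1}/r_k)\le b-a$ and, by (8), $1/M_{k+1}\le(f_k-f_{k+1})/c$. In both cases (9) yields

$$\frac a{M_{k+1}}\le P_k-P_{k+1}+\frac bc\,(f_k-f_{k+1}). \tag{10}$$

Summing over $k$ proves (7), because $P_{j+1}>0$, $f_{j+1}\ge f_{low}$ and $P_i\le t_i/M_i=r_i/\sigma$. □

The convergence theorem follows at once.

**Theorem 1** *Let A1–A7 and (4) hold, and let $\{x_k\}$ be an infinite sequence produced by Algorithm 1. Then $\liminf_kF_k=0$, that is,*

$$\liminf_{k\to\infty}\omega_k=0\qquad\text{or}\qquad\liminf_{k\to\infty}\min\{\phi_k,\psi_k,\chi_k\}=0.$$

*Every limit point of a subsequence along which $F_k\to0$ is stationary. In particular, if $\{x_k\}$ is bounded, it has a stationary limit point.*

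*Proof* For $\varepsilon\in(0,1]$, Condition A3 and the inequality $\varepsilon^\alpha\ge\varepsilon$ show that

$$F_k\ge\varepsilon\ \Longrightarrow\ \theta_k\ge\theta\varepsilon,\qquad\text{where }\theta=\min\left\{\kappa_\delta^\alpha,\ \kappa_\chi^{-\beta},\ \kappa\kappa_\chi^{-\beta}\right\}. \tag{11}$$

If $F_k\ge\varepsilon$ for all $k\ge i$, then Lemma 2 applies for every $j\ge i$ with $\sigma=\min\{r_iM_i,\gamma_1^\alpha\theta\varepsilon\}$. The right-hand side of (7) does not depend on $j$, which contradicts (4). Hence $\liminf_kF_k=0$.

Now let $x_k\to x^*$ and $F_k\to0$ along a subsequence. If $\omega(x^*)=0$, then $x^*$ is stationary by A1. Otherwise, continuity gives $\min\{\phi(x^*),\psi(x^*),\chi(x^*)\}=0$, and A2 applies. □

**Corollary 1** *The conclusions of Theorem 1 hold if (4) is replaced by $\|H_k\|\le c_1+c_2k$ for all $k$, with constants $c_1,c_2\ge0$.*

*Proof* Here $M_k\le(1+c_1+c_2)k$, which implies (4). □

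*Remark 1* The logarithm is suited to the problem because a success guarantees a decrease of order only $1/M_k$, even when the radius is large. A power of the radius may then rise by far more than this, whereas $(\log r_k)/M_k$ rises by at most that order when $M_k$ is held fixed.

*Remark 2* Inequality (9) uses only that $r_k\ge\sigma/M_k>0$ and that $M_k$ is non-decreasing. For any such sequences, suppose that $r_{k+1}\le c_3r_k$ for $k\in J$ and $r_{k+1}\le c_4r_k$ for $k\notin J$, where $0<c_4<1<c_3$. Summing (9) gives

$$\log\frac1{c_4}\sum_{k=2}^\infty\frac1{M_k}\le\frac{r_1}\sigma+\log\frac{c_3}{c_4}\sum_{k\in J}\frac1{M_k}.$$

This is Powell's lemma [8, Lemma 2] with explicit constants, so (9) also shortens other proofs that depend on that lemma.

The following example is not needed for any proof. It shows that, in the last sentence of Theorem 1, boundedness cannot be weakened to the existence of a limit point, even under the hypotheses of [8].

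*Example 1* Let $f(u,z)=g(u)=u/(1+u^2)$ on $\mathbb R^2$. Then $|g'(u)|\le1/(1+u^2)$, $|g''|\le2$ and $g(1/u)=g(u)$ for $u>0$. Take $\omega=1$, $\phi=\psi=\chi=\|\nabla f\|$, $\alpha=1$ and $\beta=0$, so that A1–A4 hold.

Let $K=\{1,2,4,8,\dots\}$. Put $e_k=1/(8k)$ for $k\in K$ and $e_k=1/(8k^2)$ otherwise. The tails $v_k=\sum_{l\ge k}e_l$ satisfy $1/(8k)\le v_k\le1/(2k)$. Let $y_k\ge1$ solve $g(y_k)=v_k$. Since $1/(2y)\le g(y)\le1/y$ for $y\ge1$, we have $k\le y_k\le8k$. Define

$$x_k=(u_k,0),\qquad u_k=\begin{cases}1/y_k,&k\in K,\\ y_k,&k\notin K,\end{cases}\qquad s_k=x_{k+1}-x_k,\qquad\delta_k=16k.$$

Use the model $m_k(x_k+s)=f_k+\nabla f(x_k)^Ts+\frac12s^TH_ks$ with $H_k=\operatorname{diag}(h_k,k)$. By Taylor's theorem, we can choose $h_k\in[-2,2]$ so that $m_k(x_k+s_k)=f_{k+1}$.

Then $d_k=e_k$ and $\rho_k=1$, and A7 holds with zero error. Rule (3) holds with $\gamma_4=2$, and A6 holds because $\|s_k\|\le8(k+1)\le\delta_k$. Moreover, $k\le\|H_k\|\le k+1$, so (4) holds. Finally, $|g'(u_k)|\le1$ for $k\in K$ and $|g'(u_k)|\le k^{-2}$ for $k\notin K$. Thus $e_k\ge g'(u_k)^2/(8k)$, which gives A5 with $\kappa_c=1/8$.

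The only limit point of $\{x_k\}$ is the origin, where $\nabla f=(1,0)$.

## 3 Worst-case complexity analysis

Complexity bounds follow from Lemma 2 with $i=1$ by recording how $\sigma$ depends on $\varepsilon$. For $\tau>0$, let

$$C(\tau)=\frac ba\cdot\frac{f_1-f_{low}}{\eta_1\kappa_c\min\{1,\tau\}}+\frac{\delta_1^\alpha}{a\tau}.$$

Suppose that $\varepsilon\in(0,1]$ and that the hypotheses of Lemma 2 hold with $i=1$ and $\sigma=\tau\varepsilon^q$, where $1-\beta\le q\le1$. Then $c\ge\eta_1\kappa_c\min\{1,\tau\}\varepsilon^{1+\beta+q}$, and (7) gives

$$\sum_{k=1}^j\frac1{M_{k+1}}\le C(\tau)\,\varepsilon^{-p},\qquad p=1+\beta+q. \tag{12}$$

### 3.1 General case

**Theorem 2** *Let A1–A7 hold, let $\varepsilon\in(0,1]$, and suppose that $F_k\ge\varepsilon$ for $k=1,\dots,j$. Then (12) holds with $p=2+\beta$ and $\tau=\min\{\delta_1^\alpha M_1,\gamma_1^\alpha\theta\}$. If also $\|H_k\|\le\kappa_H$ for all $k$, then*

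$$j\le(1+\kappa_H)\,C(\tau)\,\varepsilon^{-(2+\beta)},$$

*and the number of successful iterations among the first $j$ is at most*

$$\frac{(1+\kappa_H)(f_1-f_{low})}{\eta_1\kappa_c\min\{1,\tau\}}\,\varepsilon^{-(2+\beta)}.$$

*Proof* By (11), we may take $\sigma=\tau\varepsilon$, which is the case $q=1$ of (12). If $M_k\le1+\kappa_H$ for all $k$, the bound on $j$ follows from (12), and the last bound follows by summing (8). □

*Remark 3* The two bounds for bounded Hessians are those of [8, Theorem 2], with the same constants.

### 3.2 Particular case

The exponent can be lowered when $\chi$ is the smallest of the three measures.

**Theorem 3** *Let A1–A7 hold, with $\phi_k\ge\chi_k$ and $\psi_k\ge\chi_k$ for all $k$. Let $\varepsilon\in(0,1]$, and suppose that $F_k\ge\varepsilon$ for $k=1,\dots,j$. Then (12) holds with*

$$p=\max\{2,1+\alpha+\beta\},\qquad\tau=\min\left\{\delta_1^\alpha M_1,\ \gamma_1^\alpha\min\{\kappa_\delta^\alpha,1,\kappa\}\right\}.$$

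*If $\|s_k\|\le\kappa_s\Delta_k$ for all $k$, it holds with $p=2$. In either case, $j\le(1+\kappa_H)C(\tau)\varepsilon^{-p}$ when $\|H_k\|\le\kappa_H$ for all $k$.*

*Proof* The entries of $\theta_k$ are at least $\kappa_\delta^\alpha\varepsilon^\alpha$, $\varepsilon^{1-\beta}$ and $\kappa\varepsilon^{1-\beta}$, respectively. We may therefore take $\sigma=\tau\varepsilon^q$ with $q=\max\{\alpha,1-\beta\}$.

The first entry of $\theta_k$ was used only to obtain $\|s_k\|\le\kappa_s\Delta_k$. If this bound always holds, Lemmas 1 and 2 remain valid with that entry deleted, and we may take $q=1-\beta$. The last claim follows from (12). □

*Remark 4* For $\alpha+\beta\le1$ and bounded Hessians, this is the $O(\varepsilon^{-2})$ bound of [8, Theorem 3]. The constant is different, and the condition $2\alpha+\beta\ge1$ imposed there is not needed. Improved bounds for bounded Hessians were also obtained in [9], and we claim no novelty for the exponents in that case.

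Estimate (12) applies equally to growing Hessians, a case raised as a question at the end of [8].

**Corollary 2** *In the setting of Theorem 2 or Theorem 3, with the corresponding $p$ and $\tau$, suppose that $\|H_k\|\le c_1+c_2k^\nu$ for all $k$, where $c_1,c_2\ge0$ and $0\le\nu\le1$. Let $D=(1+c_1+2c_2)C(\tau)$. Then*

$$j\le(D\varepsilon^{-p})^{1/(1-\nu)}\quad\text{if }\nu<1,\qquad j\le\exp(D\varepsilon^{-p})\quad\text{if }\nu=1.$$

*Proof* Since $M_{k+1}\le(1+c_1+2c_2)k^\nu$, inequality (12) gives $\sum_{k=1}^jk^{-\nu}\le D\varepsilon^{-p}$. This sum is at least $j^{1-\nu}$, and for $\nu=1$ it is at least $\log j$. □

*Remark 5* For trust-region methods, where $p=2$, bounds of these orders are due to Diouane, Habiboullah and Orban [6], following Leconte and Orban [10].

## 4 Extensions

The proofs in Sects. 2 and 3 never differentiate $f$, and stationarity enters only through A1 and A2. Let $\Phi:\mathbb R^n\to\mathbb R$ be any function that is bounded below, and let $\mathcal C\subseteq\mathbb R^n$ be any set. Replace $f$ by $\Phi$ throughout, and read "stationary point" as "point of $\mathcal C$". Then Theorems 1–3 and Corollaries 1–2 hold with the same proofs.

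This covers the two settings of [8, Sect. 4]. In composite nonsmooth optimization, $\Phi$ is the objective and $\mathcal C$ is its set of stationary points. In multiobjective optimization, $\Phi$ is a merit function, such as the maximum of the objectives, and $\mathcal C$ is the set of Pareto critical points. For a given algorithm, rule (3) and Conditions A1–A7 must still be checked, and [8] does this for trust-region methods in both settings.

## 5 Conclusion

Under A1–A7 and rule (3), the convergence and complexity of nonlinear stepsize control follow from the one-step inequality (10). Beyond the standard lower bound on the stepsize parameter, its proof needs only $\log\lambda\le\lambda-1$. It gives $\liminf_kF_k=0$ whenever $\sum_k1/M_k$ diverges, and it replaces both Powell's lemma and the separate counts of unsuccessful iterations in [8].
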